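# A Short Proof of the Extreme-Rate Theorem for a Single-Server Priority Queueing-Location Model

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Batta, Larson, and Odoni on where to base a mobile server with several priority classes when calls are very rare or nearly saturate the system. The theorem names two sets of locations and has three conclusions: (a) if some class has positive weight, each point of the first set beats any given point outside it at all sufficiently small positive arrival rates, (b) if the lowest priority class has positive weight, the second set has the same property just below the saturation rate, which is assumed finite, (c) both sets are finite, and on a tree each is a single point. The proof uses two limits and the strict convexity of squared distance along suitable paths. The positivity conditions are absent from the original statement, and we show that they cannot be dropped.

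## INTRODUCTION

Berman, Larson, and Chiu [3] introduced the problem of locating a mobile server on a network that operates as an M/G/1 queue, and Chiu, Berman, and Larson [5] studied it on trees. For this one-class model, Chiu [4] proved a dominance property of the medians of the network at the two extremes of the arrival rate. Batta, Larson, and Odoni [2] allowed any number of priority classes. Their Theorem 4, the subject of this paper, describes the preferred locations at both extremes, including how ties among medians are broken.

The only proof of that theorem known to us is the one in [2]. It argues by contradiction, expands the difference of two objective values as a rational function of the arrival rate, and constructs thresholds case by case. For finiteness and uniqueness it appeals to four facts that are listed without proof. The substantial one is the strict convexity of a certain quotient.

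We keep the case distinction of [2], between medians and other points, and the subdivision of arcs used in [2] and [3]. The simplifications are as follows:

1. The threshold constructions are replaced by one limit at each extreme, computed one location at a time.
2. Convexity of the quotient is never needed. At its minimum value we clear the denominator, a device familiar from Dinkelbach [8]. What remains is a constant plus a nonnegative combination of distances and squared distances. One argument then handles both extremes, on trees and on cyclic networks.

The whole proof consists of Lemma 1 and the three paragraphs following Theorem 3.

For completeness we also derive from Lemma 1 the results of [2] that restrict the search on a tree. They rest on a quasiconvexity property, which [2] proves on pieces of arcs by a case analysis of second derivatives and roots, and for which it refers to the dissertation [1] in the case of trees. We have not compared our argument with [1]. These results are not used in the proof of Theorem 3.

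## FORMULATION

Let $G$ be a connected undirected network with $n$ nodes and $m\ge 1$ arcs of positive length, and let $d$ denote shortest-path distance. The server's home $x$ may be any point of $G$.

Calls arrive in a Poisson stream of rate $\lambda$. A call has class $k\in\{1,\dots,K\}$ with probability $F_k>0$, and a class $k$ call comes from node $i$ with probability $f_{ik}$. Priorities are nonpreemptive, and class $K$ has the lowest. Class $k$ has travel speed $v_k>0$ and weight $\pi_k\ge 0$. We put $\Pi=\sum_k\pi_k$. All of these data stay fixed as $\lambda$ varies.

Consider a random call with class $J$, node $I$, and nontravel service time $W\ge 0$, where $E[W^2]<\infty$. The distribution of $W$ may depend on $I$ and $J$ but not on $x$. The service time, including the trip home, is

$$X(x)=W+\beta\,d(x,I)/v_J,$$

where $\beta>1$ is a constant. Define

$$A(x)=\sum_{k}\pi_k\sum_i \frac{f_{ik}\,d(x,i)}{v_k},\qquad B_k(x)=E\big[X(x)\mathbf 1_{\{J\le k\}}\big],\qquad M(x)=E\big[X(x)^2\big]. \tag{1}$$

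Thus $0=B_0\le B_1\le\dots\le B_K$. In the notation of [2], $A=\sum_k\pi_k\bar t_k$, $B_k=\sum_{j\le k}F_j\bar S_j$, and $M=\overline{S^2}$.

The model takes the mean queueing delay of class $k$ from Cobham's formula [6]:

$$\overline Q_k(x)=\frac{\lambda M(x)}{2\,[1-\lambda B_{k-1}(x)]\,[1-\lambda B_k(x)]}\quad\text{if }\lambda B_k(x)<1, \tag{2}$$

and $\overline Q_k(x)=+\infty$ otherwise. The objective to be minimized is the weighted mean response time

$$\overline{TR}(x)=A(x)+\sum_{k:\,\pi_k>0}\pi_k\overline Q_k(x). \tag{3}$$

The saturation rate is $\lambda_{\max}=1/\min_G B_K$. As in [2], we take it to be finite. This excludes only the trivial case in which all calls come from one node and $W=0$. In particular, $M\ge B_K^2>0$.

## ANALYSIS

Parametrize a simple path in $G$ by its length $s$. Call the path *regular* if, for every node $i$, there are constants $h_i\ge 0$ and $s_i$ such that

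$$d(x(s),i)=h_i+|s-s_i|. \tag{4}$$

The facts in the next lemma are standard; see Dearing, Francis, and Lowe [7] for convexity on trees, and [2], [3] for the queueing setting. We include the proof.

**Lemma 1.** Every simple path of a tree is regular, and every network is a union of at most $(n+1)m$ regular paths. Along a regular path, $A$ and all the $B_k$ are convex, and $M$ is strictly convex.

*Proof.* On a tree, let $x(s_i)$ be the point of the path nearest to $i$, and let $h_i$ be its distance from $i$. Then (4) holds.

On an arc $(u,w)$ of length $\ell$ in any network,

$$d(x(s),i)=\min\{d(u,i)+s,\ d(w,i)+\ell-s\}.$$

For each $i$, cut the arc where the two expressions agree. This gives at most $n+1$ closed pieces. On each piece every distance is affine with slope $\pm1$, so (4) holds with $s_i$ the end at which that distance is smaller.

The function (4) is convex, and its square

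$$(s-s_i)^2+2h_i|s-s_i|+h_i^2$$

is strictly convex. Up to additive constants, $A$ and $B_k$ are nonnegative combinations of distances. Likewise $M$ is a nonnegative combination of distances and their squares, in which some square has a positive coefficient. ∎

## RESTRICTING THE SEARCH ON TREES

This section recovers Lemma 1 and Theorems 1 and 3 of [2]. The next section does not depend on it.

**Theorem 1.** Let $\lambda>0$. Each $\overline Q_k$ is strongly quasiconvex, where finite, along every regular path. That is, if $z$ lies strictly between $x$ and $y$ on the path and $\overline Q_k(x),\overline Q_k(y)<\infty$, then

$$\overline Q_k(z)<\max\{\overline Q_k(x),\overline Q_k(y)\}.$$

*Proof.* The argument is given in the Appendix. ∎

**Theorem 2.** Let $G$ be a tree, $0<\lambda<\lambda_{\max}$, and $\Pi>0$. Each $\overline Q_k$ has a unique minimizer $x_k$. If $x_A$ is any minimizer of $A$, then every minimizer of $\overline{TR}$ lies in the smallest connected subset $G'$ of $G$ containing $x_A,x_1,\dots,x_K$.

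*Proof.* The function $\overline Q_k:G\to(0,\infty]$ is continuous, and it is finite at any minimizer of $B_K$. It therefore has a minimizer, which is unique by Theorem 1. The function $\overline{TR}$ is also finite at any minimizer of $B_K$.

Suppose $x\notin G'$ and $\overline{TR}(x)<\infty$, and let $z$ be the point of $G'$ nearest to $x$. The paths from $x$ to $x_A,x_1,\dots,x_K$ all contain $z$. Hence $A(z)\le A(x)$ by convexity. Whenever $\pi_k>0$, we have $\overline Q_k(z)<\overline Q_k(x)$, by Theorem 1 if $z\ne x_k$ and by uniqueness if $z=x_k$. Thus $\overline{TR}(z)<\overline{TR}(x)$. ∎

## SENSITIVITY AT EXTREME ARRIVAL RATES

The four sets of [2] are

$$S=\operatorname*{arg\,min}_{G}A,\qquad T=\operatorname*{arg\,min}_{S}M,\qquad S_1=\operatorname*{arg\,min}_{G}B_K,\qquad T_1=\operatorname*{arg\,min}_{S_1}C,$$

where

$$C(x)=\frac{M(x)}{1-\lambda_{\max}B_{K-1}(x)},\qquad x\in S_1.$$

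On $S_1$ the denominator equals $\lambda_{\max}E[X(x)\mathbf 1_{\{J=K\}}]\ge0$. It can vanish only if all class $K$ calls come from $x$, and hence at no more than one point. At such a point we set $C=+\infty$.

**Theorem 3** (Theorem 4 of [2]).

(a) Suppose $\Pi>0$. For every $x_0\notin T$ and $y_0\in T$ there is an $\varepsilon_1>0$ such that $\overline{TR}(x_0)>\overline{TR}(y_0)$ for $0<\lambda\le\varepsilon_1$. The inequality also holds at $\lambda=0$ if and only if $x_0\notin S$.

(b) Suppose $\pi_K>0$. For every $x_0\notin T_1$ and $y_0\in T_1$ there is an $\varepsilon_2>0$ such that $\overline{TR}(x_0)>\overline{TR}(y_0)$ for $\lambda_{\max}-\varepsilon_2\le\lambda<\lambda_{\max}$.

(c) The sets $T$ and $T_1$ are nonempty and have at most $(n+1)m$ points each. If $G$ is a tree, each has exactly one point.

*Proof.* (a) For fixed $x$, (2) and (3) give

$$\overline{TR}(x)=A(x)+\tfrac12\Pi M(x)\,\lambda+O(\lambda^2)\qquad(\lambda\downarrow0). \tag{5}$$

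If $x_0\notin S$, the constant term is larger at $x_0$ than at $y_0$. If $x_0\in S\setminus T$, the constant terms agree and the coefficient of $\lambda$ is larger at $x_0$. This proves (a).

(b) For $x\in S_1$ and $\lambda<\lambda_{\max}$ we have $1-\lambda B_K(x)=1-\lambda/\lambda_{\max}>0$. Hence $\overline{TR}(x)$ is finite, and

$$(1-\lambda/\lambda_{\max})\,\overline{TR}(x)\longrightarrow\tfrac12\pi_K\lambda_{\max}\,C(x)\qquad(\lambda\uparrow\lambda_{\max}). \tag{6}$$

Indeed, the class $K$ term has this limit by (2). The other terms are nonnegative, and they tend to zero when $C(x)<\infty$, because then $\lambda_{\max}B_k(x)<1$ for all $k<K$. If $x_0\in S_1\setminus T_1$, the limit (6) is larger at $x_0$ than at $y_0$. If $x_0\notin S_1$, then $1/B_K(x_0)<\lambda_{\max}$, and $\overline{TR}(x_0)=+\infty$ as soon as $\lambda\ge1/B_K(x_0)$. This proves (b).

(c) Both sets are nonempty by continuity and compactness. By Lemma 1, it suffices to show that a regular path contains at most one point of each. Let $x\ne y$ lie on such a path, with $z$ strictly between them. If $x,y\in T$, convexity of $A$ gives $z\in S$, and strict convexity of $M$ gives $M(z)<M(x)$, a contradiction. If $x,y\in T_1$, convexity of $B_K$ gives $z\in S_1$. The common value $c=C(x)=C(y)$ is positive, and it is finite since $x\neq y$. The function

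$$M+c\,\lambda_{\max}B_{K-1}$$

is strictly convex along the path and equals $c$ at both $x$ and $y$. It is therefore less than $c$ at $z$. This says that $C(z)<c$, again a contradiction. ∎

Formulas (5) and (6) explain the definitions of the four sets. In light traffic, locations are ranked first by travel time and then by the first-order term of the delay. In heavy traffic, only the points of $S_1$ remain stable, and they are ranked by how fast the delay of the lowest class diverges.

Our statement corrects the printed one in two respects. First, [2] asserts strict inequality in (a) at $\lambda=0$ for all $x_0\notin T$, but equality holds there when $x_0\in S\setminus T$. Second, [2] formulates the model with $\pi_k\ge0$, although its proof takes every $\pi_k>0$. Some condition is necessary: if $\Pi=0$ the objective vanishes identically, and the example below shows that (b) can fail when $\Pi>0$ but $\pi_K=0$.

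## NUMERICAL EXAMPLE

Let $G$ be a single arc, identified with $[0,2]$. Class 1 calls come from $0$ and class 2 calls from $2$. Take $F_1=F_2=\frac12$, $\beta=v_1=v_2=2$, and $W=1$. Then

$$B_1=\frac{1+x}{2},\qquad B_2=2,\qquad M=x^2-2x+5,\qquad \lambda_{\max}=\frac12,\qquad C=\frac{4M}{3-x}.$$

Thus $S_1=G$. Since $C'$ has the sign of $-x^2+6x-1$, we have $T_1=\{x^*\}$ with $x^*=3-2\sqrt2$.

A. Let $\pi_1=\pi_2=1$. Then $A\equiv1$, $S=G$, and $T=\{1\}$. All locations tie at $\lambda=0$, so that value must be excluded from the first assertion of (a).

B. Let $\pi_1=1$ and $\pi_2=0$. As $\lambda\uparrow\frac12$, $\overline{TR}(x)$ tends to $x/2+C(x)/4$, whose derivative at $x^*$ is $\frac12$. Some fixed point to the left of $x^*$ therefore beats $x^*$ for all $\lambda$ close to $\frac12$. So the condition $\pi_K>0$ cannot be dropped from (b).

C. Let $\pi_1=\pi_2=1$ again, and let $0<\lambda<\frac12$. Then $\overline{TR}-1$ is a positive multiple of $M/(1-\lambda B_1)$, so its derivative in $x$ has the sign of

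$$2(x-1)+\tfrac{\lambda}{2}\,(7-2x-x^2).$$

This equals $2\lambda>0$ at $x=1$ and $2(x^*-1)(1-2\lambda)<0$ at $x=x^*$. Hence neither $T$ nor $T_1$ contains an optimal location for any such $\lambda$. The thresholds in Theorem 3 must therefore be allowed to depend on $x_0$, as they are in the formal statement in [2].

## CONCLUDING REMARK

Parts (a) and (b) of Theorem 3 use no property of the network, and part (c) needs only compactness and Lemma 1. In particular, the theorem requires no convexity property of the delays, of the objective, or of the quotient $C$.

## APPENDIX

The weak inequality in Theorem 1 comes from the convexity of the cone $\{(u,p,q):\|u\|^2\le pq,\ p,q\ge0\}$, which is standard in second-order cone programming [9]. Wang, Jiang, and Qi [10] use such cones to represent priority delays in a discrete location model. We verify the inequality directly and then rule out equality.

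*Proof of Theorem 1.* Put $p=1-\lambda B_{k-1}$ and $q=1-\lambda B_k$. These functions are concave along the path and positive at $x$ and $y$, hence positive at $z$. Let $c$ be the larger of the values of $M/(pq)$ at $x$ and $y$. We must show that $M(z)<c\,p(z)q(z)$.

Write $z=ax+by$ in the length parameter, with $a,b>0$ and $a+b=1$. Put $U=X(x)$ and $V=X(y)$. By the choice of $c$,

$$E[U^2]\le c\,p(x)q(x),\qquad E[V^2]\le c\,p(y)q(y). \tag{7}$$

The Cauchy–Schwarz inequality, (7), and the arithmetic-geometric mean inequality give

$$2E[UV]\le2\sqrt{E[U^2]\,E[V^2]}\le c\,[p(x)q(y)+p(y)q(x)]. \tag{8}$$

By (4), $0\le X(z)\le aU+bV$. Adding the two inequalities (7) and the inequality (8), with weights $a^2$, $b^2$, and $ab$, gives the middle step of

$$M(z)\le E[(aU+bV)^2]\le c\,[ap(x)+bp(y)]\,[aq(x)+bq(y)]\le c\,p(z)q(z). \tag{9}$$

Suppose equality holds throughout (9). Then it holds throughout (7) and (8). By the equality case of Cauchy–Schwarz, after interchanging $x$ and $y$ if necessary, $V=rU$ almost surely for some $0<r\le1$. By (1), $p(y)\ge p(x)$ and $q(y)\ge q(x)$. Equality in (7) then gives $E[V^2]\ge E[U^2]$, so $r=1$. But now $M(z)=E[(aU+bV)^2]=M(x)=M(y)$, contrary to the strict convexity of $M$. ∎
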